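\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pp}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{The capacity of backoff protocols in spatial random multiple access with multiple departure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study backoff protocols in spatial random multiple access with multiple
departure. Messages arrive on a sphere in a Poisson stream of rate $\lambda$,
and a successful transmission removes all messages within distance $r$ of the
sender. Exponential backoff sends a message with probability $b^{-j}$ after $j$
collisions, where $b>1$. For $r=0$ it is known to be unstable at every positive
rate. We prove that, for every $r>0$, it is stable if and only if
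$\lambda\le\ln b$. Its mean delay stays bounded as $\lambda$ increases to
$\ln b$. For fixed $\lambda<\ln b$, the mean delay equals
$S^{-\ln b/(\ln b-\lambda)+o(1)}$ as the area $S$ cleared by one success tends
to zero. More generally, consider an acknowledgement-based protocol that may
send a message in its first slot, very rarely makes long bursts of attempts,
and makes on average $(1/a+o(1))\ln t$ attempts in $t$ slots. We prove that its
capacity is $a$, for every $r>0$.
\end{abstract}

\section{Introduction}

Sensors that lie close together tend to observe the same events. Once one of
them has delivered its report, the reports waiting at its neighbours may be
discarded. Foss, Turlikov and Grankin \cite{FTG} turned this observation into a
model of random multiple access, in which a successful message leaves together
with all messages within distance $r$. They proved stability of centralised
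protocols and stated the existence of stable decentralised protocols with
ternary or binary feedback. In all these protocols the users share one
transmission probability, computed from the backlog or from the history of the
channel.

Many protocols used in practice need less information. In an
{\it acknowledgement-based} protocol, a user reacts only to the outcomes of its
own attempts. The main example is binary exponential backoff, the basis of
Ethernet \cite{MB}. In the classical model ($r=0$) with Poisson input, such
protocols perform badly. Kelly \cite{Kel} and Kelly and MacPhee \cite{KM} found
a critical input rate above which only finitely many messages are ever
delivered, and below which infinitely many are. For binary exponential backoff
it equals $\ln 2$. This rate is not a stability threshold: Aldous \cite{Ald}
proved that binary exponential backoff is unstable at every positive rate. He
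conjectured the same for all memoryless backoff protocols, and Goldberg and
Lapinskas \cite{GL} have recently proved this. For general
acknowledgement-based protocols, paper \cite{GJKP} bounded the capacity by
$0.531$.

We show that multiple departure, with any $r>0$, turns the critical rate of
Kelly and MacPhee into the exact capacity. Theorem~\ref{T1} proves this for
acknowledgement-based protocols that may send at once, rarely make long bursts
of attempts, and whose mean number of attempts divided by the logarithm of time
has a limit. Theorem~\ref{T2} settles the boundary case for memoryless
exponential backoff. In particular, binary exponential backoff is stable if and
only if $\lambda\le\ln2$. Its mean delay remains bounded as the rate increases
to $\ln 2$, although at any higher rate the channel eventually jams forever.
Theorem~\ref{T3} shows how the classical instability returns as $r\to0$. For
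binary exponential backoff and $\lambda<\ln2$, the mean delay grows as the
power $\ln2/(\ln2-\lambda)$ of the inverse cleared area.

The system is not monotone, since an extra message may cause a collision but
may also clear a whole neighbourhood. Our stability proofs therefore follow the
age of the oldest message rather than the backlog. A bound on this age limits
the interference, and the rare successes that remain reduce the age further.

Three ingredients come from earlier work. The partition of the sphere into
small cells is from \cite{FTG}. The comparison with a channel on which no
attempt succeeds is from \cite{Kel,KM}, and so is the argument for part (2) of
Theorem~\ref{T1}. The lower bound in Theorem~\ref{T3} develops the idea of
\cite{Ald} that high interference sustains itself.

\section{The Model and the Classes of Protocols}

We use the model of \cite{FTG} with Poisson input. In slot $n=0,1,\ldots$ there
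are $\xi_n$ arrivals, where the $\xi_n$ are independent Poisson variables with
mean $\lambda>0$. Locations are independent and uniform on a sphere of area $1$
and radius $R$. A message that arrived in slot $s$ has {\it age} $t-s$ in slot
$t$.

Let $X_n$ be the set of messages waiting at the start of slot $n$, and let
$N_n=|X_n|$. If exactly one of them is sent, the slot is a {\it success}, and
all messages of $X_n$ at Euclidean distance at most $r$ from the sender depart.
Otherwise nothing departs. The arrivals of slot $n$ are then added to form
$X_{n+1}$. We assume $0<r\le2R$, so a success clears a cap of area $S=\pi r^2$.

An {\it acknowledgement-based protocol} is the law of a random set
$T\subset\{1,2,\ldots\}$, called the {\it schedule}. Each message has an
independent copy of $T$ and, while it is waiting, is sent at age $k$ if and only
if $k\in T$. Put
$$
h(k)=\Pp(k\in T),\qquad H(t)=\sum_{k\le t}h(k).
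$$
{\it We assume throughout that $h(1)>0$.} Define
$$
a_-=\liminf_{t\to\infty}\frac{\ln t}{H(t)},\qquad
a_+=\limsup_{t\to\infty}\frac{\ln t}{H(t)},
$$
with values in $[0,\infty]$. The {\it hazard} of a message at age $k$ is the
random variable $\rho(k)=\Pp(k\in T\mid T\cap[1,k-1])$. Its mean is $h(k)$.

We mark each waiting message with its location, its age $k$ and its history
$T\cap[1,k-1]$. Then $\{X_n\}$ is a Markov chain. The initial state may be any
finite set of messages whose histories have positive probability.

A {\it backoff protocol} is given by numbers $w_0,w_1,\ldots\ge1$. Here
$T=\{\tau_0,\tau_1,\ldots\}$, where $\tau_j=\sigma_0+\cdots+\sigma_j$ and the
$\sigma_j$ are independent. In the {\it memoryless} version, $\sigma_j$ is
geometric on $\{1,2,\ldots\}$ with mean $w_j$. In the {\it windowed} version,
$w_j$ is an integer and $\sigma_j$ is uniform on $\{1,\ldots,w_j\}$. We write
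$W_j=w_0+\cdots+w_j$. By {\it exponential backoff with base} $b>1$ we mean the
memoryless protocol with $w_j=b^j$.

Call a function of $t$ {\it negligible} if it is $O(t^{-K})$ for every $K$. We
use two conditions on a protocol. The first says that long bursts are rare. The
second says that attempts are hard to predict, and is needed only for a lower
bound on the delay.
\begin{itemize}
\item[(B)] For each $\alpha>0$, $\Pp(|T\cap[1,t]|>t^\alpha)$ is negligible.
\item[(U)] For each $\alpha\in(0,1)$,
$\sum_k\E[\rho(k);\,\rho(k)>k^{\alpha-1}]<\infty$.
\end{itemize}
Below, $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{Lback}
Consider a backoff protocol of either version.\\
(1) If $j^{-1}\ln W_j\to a\in[0,\infty]$, then $a_-=a_+=a$, and (B) holds when
$a>0$.\\
(2) If $j^{-1}\ln w_j\to a\in(0,\infty)$, then $a_-=a_+=a$, and both (B) and
(U) hold.\\
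(3) If $w_j=b^j$ with $b>1$, then $H(t)=\ln t/\ln b+O(1)$.
\end{lemma}

{\sc Proof.} Since $\E\sigma_j\le w_j$ and $\Pp(\sigma_j\le t)\le t/w_j$,
$$
1-\frac{W_j}{t}\le\Pp(\tau_j\le t)\le\frac{t}{\max_{i\le j}w_i}
\le\frac{(j+1)t}{W_j}.
$$
Also $H(t)=\sum_j\Pp(\tau_j\le t)$. If $0<a'<a$, then
$\Pp(\tau_j\le t)\le Cte^{-a'j}$. This gives (B) and $H(t)\le\ln t/a'+C$. If
$a<a''<\infty$, then $W_j\le Ce^{a''j}$, and summing over $j\le\ln t/a''$ gives
$H(t)\ge\ln t/a''-C$. This proves (1). For $w_j=b^j$ both estimates hold with
$a'=a''=\ln b$, which proves (3).

The hypothesis of (2) implies that of (1). The sum in (U) equals
$\sum_j\Pp(\rho(\tau_j)>\tau_j^{\alpha-1})$. The $j$th event requires either
$\tau_j>w_j^{1+\alpha/2}$ or $1/\rho(\tau_j)<w_j^{1-\alpha/2}$. The first has
probability at most $W_jw_j^{-1-\alpha/2}$. The second has probability at most
$w_j^{-\alpha/2}$, because $1/\rho(\tau_j)$ equals $w_j$ in the memoryless
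version and is uniform on $\{1,\ldots,w_j\}$ in the windowed one. Both bounds
are summable.\eop

The triples (arrival slot, location, schedule) form a Poisson process $\Pi$. We
extend it to negative slots by fictitious messages, which never enter the
system. Ages and hazards are defined for points of $\Pi$ whether or not they are
waiting. We use the Mecke formula and the Harris--FKG inequality for Poisson
processes \cite{LP}, and two standard exponential bounds.

First, let $G$ be the sum of a function $g$ over a Poisson process with
intensity measure $\Lambda$, where $0\le g\le\kappa$ and
$\E G=\int g\,d\Lambda<\infty$. Then $G$ has variance $V=\int g^2d\Lambda$, and
Bernstein's inequality gives
\begin{equation}\label{bern}
\Pp(|G-\E G|\ge1)\le2e^{-1/(2V+\kappa)}.
\end{equation}
Second, let $Z$ count the occurrences among finitely many adapted events whose
conditional probabilities given the past are $q_t$. Then
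$\E\exp(Z-2\sum q_t)\le1$, so
\begin{equation}\label{cher}
\Pp\Bigl(Z\ge z,\ \sum q_t\le y\Bigr)\le e^{2y-z}.
\end{equation}
Likewise, $\Pp(Z\ge z)\le e^{2y-z}$ if $Z$ is Poisson with mean at most $y$.

\section{Stability}

We call the system {\it stable} if it reaches the empty state a.s.\ from every
initial state, and the return time to the empty state has a finite mean. The
empty state is an aperiodic atom. Hence a stable system has a unique stationary
law and converges to it in total variation from every initial state \cite{MT},
so it is stable in the sense of \cite{FTG}. Let $D$ be the stationary
{\it delay}, that is, the age of a typical message in the slot of its
departure. The mean number of waiting messages of age $k$ is then
$\lambda\Pp(D\ge k)$.

We say that the system {\it jams} if, from every initial state, there are a.s.\
only finitely many successes. In that case $N_n\to\infty$.

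\begin{theorem}\label{T1}
Consider an acknowledgement-based protocol with $h(1)>0$, and let $r>0$.\\
(1) If (B) holds and $\lambda<a_-$, then the system is stable and all moments of
$D$ are finite.\\
(2) If $\lambda>a_+$, then the system jams.
\end{theorem}

Thus, if (B) holds and $a_-=a_+$, this common value is the capacity, whatever
the radius. Lemma~\ref{Lback} gives the following.

\begin{corollary}\label{Cor}
Let $r>0$. A memoryless or windowed backoff protocol with
$j^{-1}\ln W_j\to a\in[0,\infty]$ is stable for $\lambda<a$ and jams for
$\lambda>a$.
\end{corollary}

For example, polynomial backoff jams at every rate, doubling windows have
capacity $\ln2$, and the protocol with $w_j=(j+1)!$ is stable at every rate.

Choose a maximal set of points on the sphere with mutual distances greater than
$r/2$, and let $Q_1,\ldots,Q_M$ be its Voronoi {\it cells}. Each cell has
diameter at most $r$ and contains an open cap of radius $r/4$. So the areas
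$|Q_i|$ satisfy
\begin{equation}\label{cells}
|Q_i|\ge S/16,\qquad M\le16/S.
\end{equation}
A cell is {\it hit} when a message located in it is sent successfully. All
messages waiting in that cell then depart.

Let $A_n$ be the largest age in $X_n$, with $A_n=0$ if $X_n$ is empty. For a
given initial state, put
$$
u(L)=\sup_{n\ge0}\Pp(A_n>L).
$$
For integers $s\ge0$ and $L\ge1$, let $I=\{s,\ldots,s+L-1\}$. Let $F(s,L)$ be
the event that $L<A_s\le4L$ and some cell is not hit during $I$. For $L\ge A_0$
the event $F(0,L)$ is empty, so we may assume $s\ge1$ when estimating
$\Pp(F(s,L))$.

\begin{lemma}\label{Lscale}
Suppose that, for all $s$ and all $L\ge L_0$,
\begin{equation}\label{hyp}
\Pp(F(s,L))\le\delta_L\Pp(A_s>L)+\varepsilon_L,
\end{equation}
where $\delta_L,\varepsilon_L\ge0$. Then, for $L\ge\max(L_0,A_0)$,
$$
u(2L)\le\sum_{i\ge0}\bigl(\delta_{2^iL}\,u(L)+\varepsilon_{2^iL}\bigr).
$$
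\end{lemma}

{\sc Proof.} Suppose $A_n>2L$. Since $A_n\le A_0+n$, we have $s:=n-L\ge0$. The
oldest message of $X_n$ was waiting in slot $s$ with age greater than $L$, and
its cell was not hit during $I$. So either $A_s>4L$ or $F(s,L)$ occurs.
Therefore $u_m(L)=\max_{n\le m}\Pp(A_n>L)$ satisfies
$$
u_m(2L)\le u_m(4L)+\delta_Lu_m(L)+\varepsilon_L.
$$
Add these inequalities for $L,2L,4L,\ldots$ The function $u_m$ is
non-increasing and vanishes beyond $A_0+m$, so the stated bound holds for
$u_m$. Now let $m\to\infty$.\eop

\begin{lemma}\label{Ltight}
Suppose that (B) holds and that $u(L)\to0$ for every initial state. Then the
system is stable and, with $u$ taken for the empty initial state,
\begin{equation}\label{tail}
\Pp(D\ge k)\le\sqrt{(1+1/\lambda)\,u(k-1)}.
\end{equation}
\end{lemma}

{\sc Proof.} Let $\mathcal K$ be the set of states with at most $m$ messages,
all of age at most $L$. Only finitely many ages and histories occur in
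$\mathcal K$. By (B), there is a $d$ with $d-m\sqrt d\ge M+1$ such that each of
these messages has, with probability at least $1/2$, at most $\sqrt d$ attempts
scheduled in the next $d$ slots.

If this happens for all of them, then among these $d$ slots, excluding the
first, there are slots $n_1<\cdots<n_M$ in which none of them is scheduled.
Suppose that the only arrivals during the $d$ slots are one message in each slot
$n_i-1$, located in $Q_i$ and with $1\in T$. Then each newcomer succeeds at
once, every cell is hit, and the system ends empty. So the probability of going
from any state of $\mathcal K$ to the empty state in $d$ steps is at least
$$
2^{-m}e^{-\lambda d}\bigl(\lambda h(1)S/16\bigr)^M>0.
$$

If $A_n\le L$, then $N_n$ is at most $N_0$ plus the number of arrivals in the
last $L$ slots. Hence, for each initial state and each $\theta>0$, we can choose
$L$ and $m$ so that $\Pp(X_n\in\mathcal K)\ge1-\theta$ for all $n$. With
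probability at least $1-\theta$ the chain then visits $\mathcal K$ infinitely
often, and on this event it a.s.\ empties. So it empties a.s. Moreover,
$\inf_n\Pp(X_{n+d}=\emptyset)>0$, so the mean return time is finite by the
renewal theorem.

In the stationary regime, the number of waiting messages of age $k$ is at most
$\xi_{n-k}\ind\{A_n\ge k\}$. Also $\Pp(A_n\ge k)\le u(k-1)$, by convergence in
total variation. The Cauchy--Schwarz inequality gives (\ref{tail}).\eop

The next lemma finds enough successes, however the earlier departures have
occurred.

\begin{lemma}\label{Lexpl}
Suppose that (B) holds and $\lambda/a_-<\gamma<1$. For each initial state there
are $L_0$ and a negligible function $\psi$, neither depending on $r$, such that
$$
\Pp(F(s,L))\le M\exp(-SL^{1-\gamma})+\psi(L)
$$
for all $s$ and all $L\ge L_0$.
\end{lemma}

{\sc Proof.} Choose $\alpha>0$ with $\gamma-3\alpha>\lambda/a_-$. For large $L$,
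$$
\mu:=\lambda H(5L)\le(\gamma-3\alpha)\ln L.
$$
Say that a point of $\Pi$, or an initial message, {\it claims} slot $t$ if its
age in that slot belongs to $T\cap[1,5L]$. This does not depend on whether it is
still waiting. The set $\mathcal R_t$ of triples that claim $t$ has intensity
measure $\mu$.

Fix a cell $Q$. Call a slot {\it clean} if it has exactly one claimant, and this
claimant is a point of $\Pi$ of age $1$ located in $Q$. If $A_s\le4L$, every
message that is sent in a slot of $I$ claims that slot. A message of age $1$
cannot yet have departed. So, on $\{A_s\le4L\}$, the cell $Q$ is hit in every
clean slot of $I$.

Put $m=L^\alpha$. Let $E$ be the event that each slot of $I$ is claimed by at
most $m$ points of $\Pi$, and each claimant of a slot of $I$ has
$|T\cap[1,5L]|\le m$. Then
$$
\Pp(E^c)\le Le^{2\mu-m}+(6\lambda L+C)\,\Pp(|T\cap[1,5L]|>m),
$$
where $C$ accounts for the initial messages and the conditioning on their
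histories. We take this negligible bound as $\psi(L)$.

Reveal the schedules of the initial messages, and then explore $\Pi$ as follows.
At step $i$, let $t_i$ be the first slot of $I$ that has not been examined and
is not claimed by any message revealed so far. Examine it by revealing all
points of $\Pi$ in $\mathcal R_{t_i}$, with their entire schedules. Stop when no
such slot is left. Note that $t_1<t_2<\cdots$.

The choice of $t_1,\ldots,t_i$ depends on $\Pi$ only through its restriction to
$\mathcal U=\mathcal R_{t_1}\cup\cdots\cup\mathcal R_{t_{i-1}}$. Given the
earlier steps, $\Pi$ is therefore Poisson with its original intensity outside
$\mathcal U$. By the choice of $t_i$, it has no point in
$\mathcal R_{t_i}\cap\mathcal U$. The triples in $\mathcal R_{t_i}$ with age $1$
and location in $Q$ have measure $\lambda h(1)|Q|$. They lie outside
$\mathcal U$, since they claim no earlier slot. Hence $t_i$ is clean with
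conditional probability at least
$$
\lambda h(1)|Q|e^{-\mu}\ge\tfrac1{16}\lambda h(1)SL^{3\alpha-\gamma}.
$$

On $E$, the initial messages rule out at most $N_0m$ slots, and each step rules
out at most $1+m^2$. So the number of steps is at least
$(L-N_0m)/(1+m^2)\ge L^{1-2\alpha}/3$ for large $L$. The probability that $E$
occurs and $I$ has no clean slot is thus at most
$$
\exp\bigl(-\tfrac1{48}\lambda h(1)SL^{1-\gamma+\alpha}\bigr)
\le\exp(-SL^{1-\gamma})
$$
for $L\ge L_0$, where $L_0$ does not depend on $r$. It remains to sum over the
cells.\eop

{\sc Proof of Theorem \ref{T1}.} (1) By Lemma~\ref{Lexpl}, condition (\ref{hyp})
holds with $\delta_L=0$ and negligible $\varepsilon_L$. By Lemma~\ref{Lscale},
$u$ is negligible for every initial state. Now apply Lemma~\ref{Ltight}.

(2) Let $J_n$ be the event that, for every $t\ge1$, at least two messages
arriving in slot $n$ or later are scheduled for slot $n+t$. On $J_n$, induction
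on $t$ shows that there is no success after slot $n$. The number of such
messages scheduled for slot $n+t$ is Poisson with mean $\lambda H(t)$. The event
that it is at least two is increasing in $\Pi$, and increasing events are
positively correlated by the Harris--FKG inequality. Hence
$$
\Pp(J_n)\ge\prod_{t\ge1}\Bigl(1-(1+\lambda H(t))e^{-\lambda H(t)}\Bigr).
$$
The product is positive, since $H(1)>0$ and $\lambda H(t)\ge\theta\ln t$ for
some $\theta>1$ and all large $t$. The events $J_n$ are shifts of one event
determined by an i.i.d.\ sequence. By ergodicity, one of them occurs a.s.\eop

At the critical rate of exponential backoff, the expected number of clean slots
in $I$ stays bounded as $L$ grows, so the argument above fails. However,
retransmitted messages supply an extra factor $\ln L$ in the number of
successes, and this is enough.

\begin{theorem}\label{T2}
For every $r>0$, exponential backoff with base $b$ is stable if and only if
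$\lambda\le\ln b$. Moreover, for fixed $r$ and $0<\lambda_0\le\ln b$, every
moment of $D$ is bounded uniformly in $\lambda\in[\lambda_0,\ln b]$.
\end{theorem}

{\sc Proof.} For $\lambda>\ln b$ the system jams by Corollary~\ref{Cor}. Let
$\lambda\in[\lambda_0,\ln b]$. All constants and negligible functions below
depend only on $b$, $r$, $\lambda_0$ and the initial state. Fix a cell $Q$, a
slot $s\ge1$ and a large $L$, and put $\ell=\lfloor L^{1/4}\rfloor$.

{\it Step 1: conditional probabilities.} Let $\mathcal G_t$ be generated by the
initial messages and the arrivals in slots up to $t-2$, with their locations and
their scheduled attempts in slots before $t$. It determines the waiting messages
of age at least $2$ in slot $t$ and their hazards $\rho_i\le1/b$. The messages
of age $1$ are independent of $\mathcal G_t$, and all of them are sent. Put
$\pi_t=\prod_i(1-\rho_i)$. Given $\mathcal G_t$, the probabilities of a success
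and of a hit of $Q$ in slot $t$ are
\begin{align*}
q_t&=e^{-\lambda}\pi_t\Bigl(\lambda+\sum_i\frac{\rho_i}{1-\rho_i}\Bigr),\\
\eta_t&=e^{-\lambda}\pi_t\Bigl(\lambda|Q|+\sum_{i\text{ in }Q}
\frac{\rho_i}{1-\rho_i}\Bigr).
\end{align*}
We have $\sum_i\rho_i\le\ln(1/\pi_t)$, and $x(1+\ln(1/x))\le x\ln L+1/L$ for
$x>0$. Therefore
\begin{equation}\label{qeta}
q_t\le C(\pi_t\ln L+1/L),\qquad \eta_t\ge c\pi_t.
\end{equation}

{\it Step 2: typical behaviour of $\Pi$.} A schedule spends on average $b^j$
slots at hazard $b^{-j}$, so
\begin{equation}\label{sq}
\sum_k\E\rho(k)^2=\sum_jb^{-j}<\infty.
\end{equation}
Let $\Phi_t$ and $\Phi'_t$ be the sums of $-\ln(1-\rho)$ over the points of
$\Pi$ whose age in slot $t$ lies in $[2,\ell]$ and in $(\ell,5L]$, respectively.
Let $\Psi_t$ be the sum of $\rho$ over the points in $Q$ with age in $[2,\ell]$.
Here $\rho$ is the hazard in slot $t$, and $-\ln(1-\rho)\le\rho+C\rho^2$.

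By (\ref{sq}), $\Phi_t$ and $\Psi_t$ have bounded variances, and
$\E\Phi_t\le\lambda H(\ell)+C$. Also $\E\Psi_t=\lambda|Q|(H(\ell)-1)$. By
Chebyshev's inequality and Lemma~\ref{Lback}, there are $C_1$ and $c_1$ such
that
\begin{equation}\label{reg}
\Phi_t\le\lambda H(\ell)+C_1\quad\text{and}\quad\Psi_t\ge c_1\ln L
\end{equation}
with probability at least $3/4$. Call $t$ {\it regular} if (\ref{reg}) holds.
This depends only on the arrivals in slots $t-\ell,\ldots,t-2$. Applying
Hoeffding's inequality in each residue class modulo $\ell$, we obtain, except
with negligible probability:
\begin{itemize}
\item[(i)] at least half of the slots of $I$ are regular.
\end{itemize}

Let $j$ be the largest integer with $b^j<\sqrt\ell$. A point of age greater than
$\ell$ with hazard greater than $\ell^{-1/2}$ has $\tau_j>\ell$. Since
$$
\Pp(\tau_j>\ell)\le(j+1)\exp\bigl(-\lfloor\ell/(j+1)\rfloor/\sqrt\ell\,\bigr),
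$$
the probability that such a point contributes to some $\Phi'_t$, $t\in I$, is
negligible. The other terms of $\Phi'_t$ are at most $C\ell^{-1/2}$, and their
sum has variance at most $C\ell^{-1/2}\ln L$. By (\ref{bern}) and (\ref{sq}),
except with negligible probability:
\begin{itemize}
\item[(ii)] $\Phi'_t\le\lambda(H(5L)-H(\ell))+C$ for all $t\in I$.
\end{itemize}
Finally, by (\ref{cher}), except with probability at most $e^{-\ell/2}$:
\begin{itemize}
\item[(iii)] either $I$ contains fewer than $\ell$ successes, or
$\sum_{t\in I}q_t>\ell/4$.
\end{itemize}

{\it Step 3: the cell has enough chances to be hit.} We claim that (i)--(iii)
and $A_s\le4L$ imply
\begin{equation}\label{sumeta}
\sum_{t\in I}\eta_t\ge c_2\ln L
\end{equation}
for a constant $c_2>0$. If $\sum_{t\in I}q_t>\ell/4$, then (\ref{qeta}) gives
$\sum_{t\in I}\eta_t\ge c\ell/\ln L$, which is more than enough.

Otherwise $I$ contains fewer than $\ell$ successes. Then, for all but at most
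$\ell^2\le L/4$ slots $t\in I$, the preceding $\ell$ slots belong to $I$ and
contain no success. At least $L/4$ such slots $t$ are regular. In each of them,
all points counted in $\Psi_t$ are still waiting, so
$\eta_t\ge e^{-\lambda}\pi_t\Psi_t$. No waiting message is older than $5L$, so
$$
\pi_t\ge(1-1/b)^{N_0}e^{-\Phi_t-\Phi'_t}\ge ce^{-\lambda H(5L)}\ge c/L.
$$
The last inequality uses $\lambda\le\ln b$ and Lemma~\ref{Lback}(3). Thus
$\eta_t\ge c(\ln L)/L$ in at least $L/4$ slots, which proves (\ref{sumeta}).

{\it Step 4: conclusion.} Since $(1-\eta)e^\eta\le1$, the process
$$
\ind\{Q\text{ is not hit in }[s,n)\}\exp\Bigl(\sum_{s\le t<n}\eta_t\Bigr),
\quad n\ge s,
$$
is a $\mathcal G_n$-supermartingale. Given $\mathcal G_s$, the probability that
(\ref{sumeta}) holds and $Q$ is not hit during $I$ is therefore at most
$L^{-c_2}$. The event $\{A_s>L\}$ belongs to $\mathcal G_s$. Summing over the
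cells, we obtain (\ref{hyp}) with $\delta_L=ML^{-c_2}$ and negligible
$\varepsilon_L$. By Lemma~\ref{Lscale},
$$
u(2L)\le CL^{-c_2}u(L)+\psi(L)
$$
with negligible $\psi$. So $u(L)=O(L^{-K})$ implies $u(L)=O(L^{-K-c_2})$.
Starting from $u\le1$, we conclude that $u$ is negligible, uniformly in
$\lambda$. Lemma~\ref{Ltight} completes the proof.\eop

\section{Mean Delay}

The radius does not affect the capacities found above, but it does affect the
delay. We now fix the protocol and the input rate, and let $r\to0$.

\begin{theorem}\label{T3}
Consider an acknowledgement-based protocol that satisfies $h(1)>0$ and (B).\\
(1) If $\lambda<a_-$, then
$$
\limsup_{r\to0}\frac{\ln\E D}{\ln(1/S)}\le\frac1{1-\lambda/a_-}.
$$
(2) If (U) also holds, $a_-=a_+=a<\infty$ and $\lambda<a$, then
$$
\lim_{r\to0}\frac{\ln\E D}{\ln(1/S)}=\frac a{a-\lambda}.
$$
(3) For exponential backoff with base $b$ and $\lambda=\ln b$, this limit is
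infinite.
\end{theorem}

By Lemma~\ref{Lback}, part (2) covers all memoryless and windowed backoff
protocols with $j^{-1}\ln w_j\to a\in(0,\infty)$. The exponent has a simple
interpretation. If messages wait for about $L$ slots, then successes occur at
rate about $L^{-\lambda/a}$. A given message is removed after about $1/S$
successes, so $L^{1-\lambda/a}$ should be about $1/S$.

\medskip
{\sc Proof.} {\it Upper bound.} Take $\lambda/a_-<\gamma<\gamma'<1$ and put
$L_1=S^{-1/(1-\gamma')}$. For $L\ge L_1$ we have $M\le16L$ by (\ref{cells}), and
$SL^{1-\gamma}\ge L^{\gamma'-\gamma}$. For the empty initial state,
Lemmas~\ref{Lscale} and~\ref{Lexpl} then give $u(2L)\le CL^{-4}$ for
$L\ge\max(L_0,L_1)$, where $C$ and $L_0$ do not depend on $r$. By (\ref{tail}),
$\E D\le2L_1+C$. Letting $\gamma'\downarrow\lambda/a_-$ proves (1).

{\it Lower bound.} In cases (2) and (3) the system is stable, (U) holds, and
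$\lambda\le a=a_-=a_+<\infty$. Fix $0<\gamma<\lambda/a$. Take $\delta\in(0,1/2)$
so small that $(1-\delta)(1-2\delta)\lambda/a>\gamma$, and put
$$
\alpha=\tfrac12\min(\delta,\gamma,1-\gamma),\qquad
n_*=\lfloor S^{-1/(1-\gamma)}\rfloor.
$$
We show that, in the stationary system and for small $r$,
\begin{equation}\label{goal}
\Pp(N_{n_*}\ge cn_*^{1-\delta})\ge c.
\end{equation}
Here and below, constants do not depend on $r$. Since $\lambda\E D=\E N_{n_*}$,
this bounds the lower limit of $\ln\E D/\ln(1/S)$ from below by
$(1-\delta)/(1-\gamma)$. Letting $\delta\to0$ and then $\gamma\uparrow\lambda/a$
proves (2) and (3).

Colour the arrivals in slots $0,1,\ldots$ independently, red with probability
$\delta$ and blue otherwise. Let $t_0$ be a large constant. Let $E_0$ be the
event that each of the slots $0,\ldots,t_0-1$ brings at least two red messages
with $1\in T$. This event has a positive probability that does not depend on
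$r$, and it is independent of the blue messages. It excludes successes in slots
$1,\ldots,t_0$. From now on we condition on $E_0$.

For $t>t_0$, let $q_t$ now be the probability of a success in slot $t$ given
the whole past, including $X_t$. Let $\nu_t$ be the sum of the hazards in $X_t$.
Given the past, messages are sent independently, so
\begin{equation}\label{qnu}
q_t\le\nu_te^{1-\nu_t}.
\end{equation}
Define the stopping time $\zeta=\inf\{t>t_0:\ q_t>t^{-\gamma}\}$.

In slot $t$, give a blue message of age $k\in(t^\delta,t^{1-\delta}]$ the
{\it weight} $\rho(k)\ind\{\rho(k)\le k^{\alpha-1}\}$, and give all other
messages weight zero. Let $G_t$ be the total weight, including that of messages
which have departed. By (U),
$$
\E G_t=(1-\delta)\lambda\bigl(H(t^{1-\delta})-H(t^\delta)\bigr)+O(1).
$$
So there is a $\gamma_1>\gamma$ with $\E G_t\ge\gamma_1\ln t+2$ for all large
$t$.

Let $v$ range over the powers of two in $(t^\delta,2t^{1-\delta})$. For large
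$t$ they satisfy $v\le t/2$. Consider the following properties.
\begin{itemize}
\item[(a)] $G_t\ge\gamma_1\ln t+1$.
\item[(b)] No cap of radius $r$ contains more than $1+8\lambda Sv+3\ln t$ of the
blue arrivals of slots $[t-v,t)$.
\item[(c)] The slots of $[t-v,t)$ that precede $\zeta$ contain at most
$4vt^{-\gamma}+3\ln t$ successes.
\end{itemize}

Each weight is at most $t^{-\delta(1-\alpha)}\le t^{-\alpha}$, so $G_t$ has
variance $O(t^{-\alpha}\ln t)$. By (\ref{bern}), property (a) fails with
negligible probability. If (b) fails, then one of these arrivals has more than
$8\lambda Sv+3\ln t$ others within distance $2r$, in a cap of area at most $4S$.
By the Mecke formula and the Poisson form of (\ref{cher}), this has probability
at most $\lambda vt^{-3}$. In (c), each slot contributes a success with
conditional probability at most $(t/2)^{-\gamma}\le2t^{-\gamma}$. By
(\ref{cher}), property (c) fails with probability at most $t^{-3}$.

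These bounds are summable over $t$ and $v$. For a large $t_0$, independent of
$r$, properties (a)--(c) therefore hold for all $t>t_0$ and all $v$ with
probability at least $1/2$. Suppose that they do.

Let $t_0<t\le\min(\zeta,n_*)$, so that $S\le t^{\gamma-1}$. Let $\Delta(t,v)$ be
the number of blue arrivals of slots $[t-v,t)$ that have departed before slot
$t$. Each of them lies in the cap of a success counted in (c). Hence
$$
\Delta(t,v)\le C(Sv+\ln t)(vt^{-\gamma}+\ln t).
$$
Using $t^\delta<v<2t^{1-\delta}$, $v\le t$ and the choice of $\alpha$, we get
\begin{align}
v^{\alpha-1}\Delta(t,v)
&\le Cv^\alpha\bigl(Svt^{-\gamma}+S+t^{-\gamma}+v^{-1}\bigr)\ln^2t\notag\\
&\le Ct^{-\alpha}\ln^2t.\label{lost}
\end{align}
A message with age in $(v/2,v]$ has weight at most $2v^{\alpha-1}$, and these
age intervals cover $(t^\delta,t^{1-\delta}]$. So the departed messages have
total weight at most $Ct^{-\alpha}\ln^3t$, which is less than $1$ if $t_0$ is
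large. Then (a) gives $\nu_t\ge\gamma_1\ln t$, and (\ref{qnu}) gives
$q_t\le t^{-\gamma}$, again for large $t_0$. Thus $t\ne\zeta$. It follows that
$\zeta>n_*$.

Finally, take $t=n_*$ and the largest $v$, so that $v\ge n_*^{1-\delta}$. As
$r\to0$, the slots $[t-v,t)$ bring at least $(1-\delta)\lambda v/2$ blue
messages with probability tending to one. By (\ref{lost}), only $o(v)$ of them
have departed. So $N_{n_*}\ge(1-\delta)\lambda v/4$ with conditional probability
at least $1/4$ for small $r$. Multiplying by $\Pp(E_0)$ proves
(\ref{goal}).\eop

{\it Remark.} For $\lambda>1$, no stable protocol has a delay exponent below
$1$, whatever feedback it uses. Call a message isolated if no other message
arrives within $K$ slots of it and within distance $2r$. A typical message fails
to be isolated with probability at most $4\lambda S(2K+1)$. Each success removes
at most one isolated message of age at most $K$, and there is at most one
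success per slot. Hence
$$
\Pp(D>K)\ge1-1/\lambda-4\lambda S(2K+1).
$$
Taking $K=\lfloor c/S\rfloor$ with $c$ small shows that $\E D$ is at least of
order $1/S$. By Theorem~\ref{T3}(1), the single backoff protocol with
$w_j=(j+1)!$ therefore attains the optimal exponent $1$ for every $\lambda>1$.
It uses no knowledge of $\lambda$, of $r$ or of the backlog.

\section{Conclusions}

We have shown that, under Poisson input, multiple departure with an arbitrarily
small radius changes the capacity of exponential backoff with base $b$ from zero
to $\ln b$, with the end point included (Theorem~\ref{T2}). For every
acknowledgement-based protocol with $h(1)>0$, condition (B) and $a_-=a_+$, the
capacity is this common value $a$ (Theorem~\ref{T1}). If also $a<\infty$ and (U)
holds, then for $\lambda<a$ the mean delay is $S^{-a/(a-\lambda)+o(1)}$ as
$S\to0$ (Theorem~\ref{T3}).

Apart from memoryless exponential backoff, our results do not decide stability
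for $a_-\le\lambda\le a_+$. In particular, the case of doubling windows at
$\lambda=\ln2$ remains open. Another problem is to find the lower-order factors
in the mean delay.

\end{document}
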